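\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cF{\mathcal{F}}
\def\cC{\mathcal{C}}
\def\ind{\mathbf{1}}
\def\Reg{\mathrm{Reg}}

\title{Logarithmic Regret in Lost-Sales Inventory Control with Lead Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lost-sales system with a positive lead time is a basic model of retail replenishment. When demand must be learned from censored sales, the best existing regret bounds over $T$ periods are of order $\sqrt T$, and their benchmarks are heuristics such as the best base-stock policy. We consider demand with a bounded density and a hazard rate bounded below, and we compete with the \emph{optimal} policy. We give two greedy algorithms, SRO and ONSO, neither of which explores. For nonparametric i.i.d.\ demand, SRO has regret $O(\log^2T)$ from sales alone, and $O(\log T)$ if lost demand is observed. For parametric demand driven by adversarial $d$-dimensional features, ONSO has regret $O(d\log T)$. All constants are polynomial in the lead time. An $\Omega(\log T)$ lower bound, valid for every lead time, shows that the last two rates are optimal in $T$ and that the first is within one logarithm of optimal.

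\medskip
\noindent\textbf{Keywords}: inventory control, lost sales, lead time, censored demand, adversarial features, logarithmic regret.
\end{abstract}

\section{Introduction}
How much should a store order if deliveries take time and customers do not wait? The question goes back to \citet{karlin58}. Its answer depends on every outstanding order and has no simple form. A store that does not know its demand faces a further difficulty, since it records what it sells and not what it could have sold. We study the following online problem.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{Lost-sales inventory control with lead time $L\ge1$. The system starts empty. For $t=1,\dots,T$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item The order of period $t-L$ arrives, and the stock on hand becomes $I_t$.
\item The seller orders $q_t\ge0$.
\item A demand $D_t\sim F_t$ is drawn independently. The seller observes the sales $S_t=\min\{I_t,D_t\}$.
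\item The leftover $J_t=I_t-S_t$ is carried over, and the cost is $J_t+p\,(D_t-S_t)$.
\end{enumerate}}}
\medskip

The holding cost is normalized to $1$, and $p>0$ is the penalty for a lost sale. In the newsvendor problem, which has no lead time or carry-over, a lower bound on the demand density reduces the regret from $\sqrt T$ to $\log T$ \citep{huh09a,besbes13}. Whether such a rate survives a lead time has, to our knowledge, remained open, even against the best base-stock policy.

We answer this question with an idea from dynamic pricing. \citet{xu21} showed that the regret of a greedy price is at most a constant times the excess prediction loss \emph{on the feedback which that price generates}. An error that the feedback cannot reveal is therefore harmless. This let them run an online estimator on a surrogate loss, price greedily, and dispense with both exploration and eigenvalue conditions.

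Such a principle seems unlikely to hold for inventory. An order is consumed over many periods, at stock levels that the seller may never have seen. We prove that it holds nonetheless, provided that the seller is also charged for changing her forecasts.

\paragraph{Summary of Results.}
Suppose that demand has a bounded density and a hazard rate bounded below. Our main tool, Theorem~\ref{thm:surrogate}, says that greedy ordering has regret at most a constant times
\[
\sum_t\big(\text{error of the forecast of $F_t$ on }[0,I_t]\big)^2+\sum_t\big(\text{revision of the forecasts in period }t\big)^2 .
\]
We obtain three results, all against the optimal policy.
\begin{enumerate}
\item For nonparametric i.i.d.\ demand, ``Slowly Revised Ordering (SRO)'' has regret $O(\log^2T)$. If lost demand is observed, the bound is $O(\log T)$.
\item Suppose that $F_t$ is a known function of $x_t^\top\theta^*$, where $\theta^*$ is unknown and the features $x_t\in\R^d$ are adversarial. If features are announced $O(\log T)$ periods ahead, ``Online Newton Step Ordering (ONSO)'' has regret $O(d\log T)$.
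\item For every $L\ge1$ and $p>0$, every policy has regret $\Omega(\log T)$ on some exponential demand, even if lost demand is observed.
\end{enumerate}

\section{Related Works}
Table~\ref{tab} lists the closest results. Several of the $\sqrt T$ bounds need no density condition, and without a condition of this kind the rate $\sqrt T$ cannot be improved \citep{zhang20}.

\begin{table}[h]
\centering\small
\caption{Regret under censored demand, as a function of $T$}\label{tab}
\begin{tabular}{|l|l|l|l|}\hline
Work & Regret & System & Benchmark\\\hline
\citet{huh09a} & $O(\log T)$ & newsvendor & optimal\\
\citet{ding24} & $O(\log T)$ & newsvendor, features & optimal\\
\citet{ding24} & $O(\sqrt T)$ & $L=0$, features & optimal\\\hline
\citet{huh09b} & $\tilde O(T^{2/3})$ & $L\ge1$ & base-stock\\
\citet{zhang20} & $\tilde O(\sqrt T)$ & $L\ge1$ & base-stock\\
\citet{agrawal22} & $\tilde O(\sqrt T)$ & $L\ge1$ & base-stock\\
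\citet{lyu24} & $\tilde O(\sqrt T)$ & $L\ge1$ & capped base-stock\\
\citet{chen24} & $\tilde O(\sqrt T)$ & $L\ge1$ & constant order\\\hline
\textbf{SRO} (this paper) & $O(\log^2T)$ & $L\ge1$ & optimal\\
\textbf{ONSO} (this paper) & $O(\log T)$ & $L\ge1$, features & optimal\\\hline
\end{tabular}
\end{table}

\paragraph{Learning with Lead Times.}
The works in the middle block search a class of policies with one or two parameters. The best member of such a class is in general suboptimal, which costs a term linear in $T$. The guarantee of \citet{chen24} extends to the optimal policy when $L$ is large enough, relative to $T$, for constant orders to be nearly optimal. \citet{amiri26} treat piecewise stationary demand and obtain rates of order $T^{2/3}$ against base-stock policies.

\paragraph{Learning without Lead Times.}
\citet{pineci26} obtain polylogarithmic regret against a fixed stock level when losses are strongly convex. \citet{han26} plug biased estimates of the CDF into the dynamic program and obtain square-root regret in an episodic model. Like us, they work with marginal costs and count how often each demand level has been exposed. Their analysis uses the optimality of base-stock policies, which fails when $L\ge1$, and they explore through optimism.

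\paragraph{Certainty Equivalence.}
Plug-in control has a loss quadratic in the model error for linear-quadratic systems \citep{mania19}, and \citet{wang26} study fast rates for greedy policies with continuous actions. \citet{lin22} derive regret bounds for predictive control from exponentially decaying perturbation bounds. Our Lemma~\ref{lem:revision} is a bound of that type. Our stage costs are piecewise linear, so both curvature and decay have to be proved. Also, our model error is controlled only on $[0,I_t]$, which is where the approach of \citet{xu21} enters.

\section{Problem Setup}
\paragraph{Symbols and Notations.}
Let $T>L$ and $T'=T-L$. The state is $s_t=(s_t^0,\dots,s_t^{L-1})\in\R_+^L$, where $s_t^0=I_t$ and $s_t^j$ arrives in $j$ periods. We write $y_t=(s_t,q_t)$, with coordinates $y_t^0,\dots,y_t^L$. Then $s_1=0$ and
\[
s_{t+1}=\Gamma(y_t,D_t),\qquad \Gamma(y,z):=\big((y^0-z)^++y^1,\,y^2,\dots,y^L\big).
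\]
The symbol $|\cdot|$ is the $\ell_1$ norm, so $|y_t|$ is the total stock on hand and on order. We put $\chi_t=\ind(D_t\le I_t)$ and $\|G\|_a=\sup_{0\le z\le a}|G(z)|$. The expectation $\E_t$ is conditional on $D_1,\dots,D_{t-1}$ and on any randomization by the seller.

\paragraph{Definitions of Key Quantities.}
\begin{definition}[Regret]
The regret $\Reg$ of a policy is its expected total cost minus the least expected total cost of any policy that knows $F_1,\dots,F_T$ and observes all past demands.
\end{definition}
Since $\sum_tS_t=\sum_tq_t-|s_{T+1}|$, the total cost equals $p\sum_tD_t+\sum_t(J_t-pq_t)+p|s_{T+1}|$. We drop the first term, which no policy affects. A \emph{model} is a sequence of CDFs $(G_t)_{t\le T}$. Its dynamic program is $V_{T+1}(s)=p|s|$ and
\begin{equation}\label{eq:dp}
W_t(y)=-py^L+\int\big[(y^0-z)^++V_{t+1}(\Gamma(y,z))\big]\,dG_t(z),\qquad V_t(s)=\min_{q\ge0}W_t(s,q).
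\end{equation}
The \emph{greedy order} $\pi_t(s)$ is the smallest minimizer. For the true model, $\pi$ is an optimal policy.

\paragraph{Summary of Assumptions.}
Fix $\kappa\ge1$. Let $\cF$ be the set of CDFs $G$ of nonnegative random variables that are absolutely continuous on $[0,\infty)$ and satisfy
\begin{equation}\label{eq:class}
G(0)\le1-1/\kappa,\qquad (1-G(z))/\kappa\le G'(z)\le\kappa\quad\text{for almost every }z>0 .
\end{equation}
\begin{assumption}[Regular demand]\label{as:regular}
Every $F_t$ belongs to $\cF$. The seller knows $L,p,\kappa$ and $T$.
\end{assumption}
The class $\cF$ is convex. For suitable $\kappa$ it contains any law whose density is bounded above and below on its support $[0,\bar D]$, the exponential laws, and the positive part of any Gaussian.

Throughout, $C$ is a positive number bounded by a fixed polynomial in $L,p,\kappa$. It may change from line to line, but it never depends on $T$ or on the model. We also fix
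\[
M=2\kappa(1+p)(L+p+2),\qquad A=2L+p+2\kappa(2\kappa^2M+1).
\]
Along a trajectory, the cost of one more unit on hand in period $t$ is
\begin{equation}\label{eq:m}
m_t=\chi_t(1+m_{t+1})\quad(t\le T),\qquad m_t=p\quad(t>T).
\end{equation}

\begin{lemma}[Marginal costs]\label{lem:basic}
For every model in $\cF^T$ and every $t\le T$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $V_t$ and $W_t$ are convex and continuously differentiable on the closed orthants. The order $\pi_t(s)$ exists and vanishes for $t>T'$, and $\nabla V_t(s)=\nabla_sW_t(s,\pi_t(s))\ge0$.
\item[(b)] If $y_t=y$ and $\pi$ is followed afterwards, then $\partial_jW_t(y)=\E\, m_{t+j}-p\ind(j=L)$ for $0\le j\le L$.
\item[(c)] If $t\le T'$ and $|y|\ge M$, then $\partial_LW_t(y)\ge1/2$. Hence $\pi_t(s)\le(M-|s|)^+$.
\item[(d)] If $|s|\le M$ and $y=(s,\pi_t(s))$ in (b), then $\E\, m_{t+j}\le A$ for $0\le j\le L$.
\end{enumerate}
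\end{lemma}
Convexity and bounds on optimal orders are classical \citep{karlin58,morton69}, and pathwise derivatives were used for base-stock policies by \citet{huh09b}. Appendix~\ref{app:basic} proves the version above. By (c), a seller who orders greedily has $|y_t|\le M$ at all times, even if her model changes every period.

\section{Algorithms}
Both algorithms are \emph{greedy} in the following sense. In period $t$ the seller uses the past to form forecasts $\hat F_{t,r}\in\cF$ of $F_r$, for $r=t,\dots,T$. She solves \eqref{eq:dp} for this model, obtaining $\hat V_{t,r}$, $\hat W_{t,r}$ and $\hat\pi_{t,r}$, and she orders $q_t=\hat\pi_{t,t}(s_t)$.

\subsection{Ordering with Nonparametric Demand}
\begin{assumption}[Stationary demand]\label{as:iid}
$F_t=F$ for all $t$, where $F$ is unknown and $F(0)=0$.
\end{assumption}
SRO works on the grid $z_i=i\tau$, $0\le i\le T$, where $\tau=M/T$. Let $N_t(a)$ be the number of periods $r<t$ with $I_r\ge a$. Define
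\[
\Lambda=M+4\log T,\qquad \Psi_t(z)=\int_0^z\frac{da}{1+N_t(a)},\qquad R_t(z)=10\kappa\sqrt{\Lambda\Psi_t(z)} .
\]

\paragraph{Raw Estimate.}
Fix a grid point $z$. Put $a_j=(1-2^{-j})z$ and split $[0,z)$ into the intervals $Q_j=[a_{j-1},a_j)$, $j\ge1$, of lengths $\ell_j=2^{-j}z$. Let $n_j$ be the largest of $0,1,2,4,8,\dots$ that is at most $N_t(a_j)$. The products $n_j\ell_j$ are nonincreasing. Let $k$ be the number of them that are at least $\Lambda$, and set
\[
\check F_t(z)=\sum_{j=1}^k\frac1{n_j}\,\#\big\{r\text{ among the first $n_j$ periods with }I_r\ge a_j:\ S_r\in Q_j\big\}.
\]

\paragraph{Return to the Class.}
The slowest and fastest growth that \eqref{eq:class} allows from a value $v$ are $\psi_-(v,a)=1-(1-v)e^{-a/\kappa}$ and $\psi_+(v,a)=\min\{1,v+\kappa a\}$. Given a function $\tilde G$ on the grid, define $G=\mathrm{Clip}(\tilde G)$ by $G(0)=0$ and
\[
G(z_{i+1})=\mathrm{median}\big\{\psi_-(G(z_i),\tau),\ \tilde G(z_{i+1}),\ \psi_+(G(z_i),\tau)\big\}.
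\]
On $[z_i,z_{i+1}]$, let $G$ be a convex combination of the two curves $\psi_\pm(G(z_i),\cdot-z_i)$ that reaches $G(z_{i+1})$. Beyond $M$, continue with $\psi_-$. The constraints in \eqref{eq:class} are linear, so $G\in\cF$.

\begin{algorithm}[h]
\caption{Slowly Revised Ordering (SRO)}
\begin{algorithmic}
\STATE Set $\tilde F_1=0$ on the grid.
\FOR{$t=1$ to $T$}
\STATE Set $\hat F_t=\mathrm{Clip}(\tilde F_t)$ and $\hat F_{t,r}=\hat F_t$ for all $r\ge t$. Order greedily and observe $S_t$.
\STATE For each grid point $z$, let $\tilde F_{t+1}(z)$ be the number closest to $\check F_{t+1}(z)$ among those within distance $R_t(z)-R_{t+1}(z)$ of $\tilde F_t(z)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}
If lost demand is observed, we instead let $\tilde F_t$ be the empirical CDF of $D_1,\dots,D_{t-1}$ for $t\ge2$.

\subsection{Ordering with Adversarial Features}
\begin{assumption}[Feature-based demand]\label{as:features}
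$F_t=F(\cdot\,|\,x_t^\top\theta^*)$ for a known family $\{F(\cdot|u):u\in U\}\subseteq\cF$. The unknown $\theta^*$ lies in a known closed convex set $\Theta\subseteq\{\|\theta\|_2\le B\}$. The features form an arbitrary fixed sequence with $\|x_t\|_2\le1$ and $x_t^\top\theta\in U$ for all $\theta\in\Theta$. In period $t$ the seller knows $x_r$ for $r\le t+H$. There are a known $K\ge1$ and a known nondecreasing $w:[0,\infty)\to[0,1]$, constant on $[1,\infty)$, such that for $u\le u'$ in $U$,
\begin{align*}
|F(z|u)-F(z|u')|&\le Kw(z)(u'-u)&&\text{for all }z\ge0,\\
F(z|u)-F(z|u')&\ge w(z)(u'-u)/K&&\text{for }0\le z\le1 .
\end{align*}
\end{assumption}
One example is $D_t=(x_t^\top\theta^*+\text{noise})^+$ with known Gaussian or logistic noise, bounded $U$, and $w\equiv1$. This is the valuation model of \citet{xu21}, with the stock level in the role of the price. Another is exponential demand with mean $u\in[1/2,1]$, for which $\kappa=2$, $w(z)=\min\{z,1\}$ and $K=8$ work.

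\begin{algorithm}[h]
\caption{Online Newton Step Ordering (ONSO)}
\begin{algorithmic}
\STATE Fix $\theta_1\in\Theta$ and $F_0\in\cF$. Let $\Sigma_0$ be the identity matrix.
\FOR{$t=1$ to $T$}
\STATE Set $\hat F_{t,r}=F(\cdot|x_r^\top\theta_t)$ for $r\le t+H$, and $\hat F_{t,r}=F_0$ for $r>t+H$. Order greedily.
\STATE Set $\zeta_t=\min\{I_t,1\}$, $g_t=w(\zeta_t)x_t$ and $\xi_t=\ind(D_t\le\zeta_t)-F(\zeta_t|x_t^\top\theta_t)$.
\STATE Set $\Sigma_t=\Sigma_{t-1}+g_tg_t^\top/K$.
\STATE Let $\theta_{t+1}$ be the projection of $\theta_t-\xi_t\Sigma_t^{-1}g_t$ onto $\Theta$ in the norm $\|\cdot\|_{\Sigma_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}
As in the ONSP algorithm of \citet{xu21}, the estimator is the Online Newton Step of \citet{hazan07}. We drive it by a residual, as \citet{jun17} do for generalized linear models.

\paragraph{Feedback.}
If $I_t>0$, then $\ind(D_t\le\zeta_t)=\ind(S_t<\zeta_t)$ almost surely. If $I_t=0$ and $w(0)=0$, the bit is not used. So sales suffice when $w(0)=0$. When $w(0)>0$, we also assume that a seller with an empty shelf notices whether anyone asked for the product.

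\section{Regret Analysis}
We first analyze SRO through a bound that holds for every greedy algorithm. We then reuse that bound for ONSO, and finish with the lower bound.

\subsection{$O(\log^2T)$ Regret of SRO}
\begin{theorem}[Overall regret]\label{thm:sro}
Under Assumptions~\ref{as:regular} and~\ref{as:iid}, SRO has $\Reg\le C\log^2T$. If lost demand is observed, its empirical-CDF version has $\Reg\le C\log T$.
\end{theorem}
The main step is the following counterpart of the surrogate regret lemma of \citet{xu21}.

\begin{theorem}[Surrogate regret]\label{thm:surrogate}
There is $\gamma=\gamma(L,p,\kappa)\in(0,1)$, with $1/(1-\gamma)\le C$, such that under Assumption~\ref{as:regular} every greedy algorithm satisfies
\[
\Reg\le C\sum_{t=1}^T\E\big[\epsilon_t^2+\eta_t^2\big],\qquad
\epsilon_t:=\|\hat F_{t,t}-F_t\|_{I_t},\quad
\eta_t:=\sum_{r=t}^T\gamma^{r-t}\|\hat F_{t,r}-\hat F_{t-1,r}\|_M ,
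\]
where $\eta_1:=0$.
\end{theorem}
No accuracy is required above the stock level $I_t$. Let $(y_t^*)$ be the optimal trajectory on the same demands. The proof consists of two inequalities:
\begin{equation}\label{eq:roadmap}
\frac1C\sum_t\E|y_t^*-y_t|^2\ \le\ \Reg\ \le\ C\sum_t\E\big[(\epsilon_t+\eta_t)\,|y_t^*-y_t|\big].
\end{equation}
The left one is a case of the next lemma.

\begin{lemma}[Quadratic growth]\label{lem:growth}
Fix a model in $\cF^T$. Let $(y_t)_{t\ge r}$ be its optimal trajectory from a state $s$ with $|s|\le M$. Let $(y_t')_{t\ge r}$ be any nonanticipating trajectory from $s'$ on the same demands, with $|y_t'|\le M$ for all $t$ and $q_t'=0$ for $t>T'$. Write $\cC'=\E[\sum_{t=r}^T(J_t'-pq_t')+p|s'_{T+1}|]$. Then
\[
\sum_{t=r}^T\E|y_t'-y_t|^2\le C\Big(|s'-s|^2+\cC'-V_r(s)-\nabla V_r(s)\cdot(s'-s)\Big).
\]
\end{lemma}
Curvature comes only from demands that fall between the two stock levels, so a well-stocked period may contribute none. The proof uses optimality to show that, in each period, either ordering is strictly unprofitable or a stockout is fairly likely $L$ periods later.

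The right inequality in \eqref{eq:roadmap} needs two more lemmas. The first shows that a wrong CDF distorts marginal costs only through its values below the stock level.

\begin{lemma}[Local error]\label{lem:local}
Let $V_{t+1}$ come from any model in $\cF^T$, let $G,\bar G\in\cF$, and put
\[
\phi(y)=\int\big[(y^0-z)^++V_{t+1}(\Gamma(y,z))\big]\,d(G-\bar G)(z).
\]
If $|y|,|\bar y|\le M$, then $|\phi(y)|\le C$ and $|\phi(y)-\phi(\bar y)|\le C\,|y-\bar y|\,\|G-\bar G\|_{\max\{y^0,\bar y^0\}}$.
\end{lemma}

\begin{lemma}[Revision]\label{lem:revision}
There is $\gamma$ as in Theorem~\ref{thm:surrogate} with the following property. If $V$ and $\bar V$ come from models $(G_t)$ and $(\bar G_t)$ in $\cF^T$, then $V_r-\bar V_r$ is Lipschitz on $\{|s|\le M\}$ with constant $C\sum_{t=r}^T\gamma^{t-r}\|G_t-\bar G_t\|_M$.
\end{lemma}
The three lemmas are proved in Appendices~\ref{app:expansion}--\ref{app:revision}.

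\begin{proof}[Proof of Theorem~\ref{thm:surrogate}]
Lemma~\ref{lem:growth}, for the true model with $r=1$ and $s=s'=0$, gives the left inequality in \eqref{eq:roadmap}. For the right one we linearize along the seller's own trajectory. Put
\[
v_t=y_t^*-y_t,\qquad c_t=J_t-pq_t,\qquad \lambda_t=\nabla\hat V_{t,t}(s_t),\qquad \mu_{t+1}=\nabla\hat V_{t,t+1}(s_{t+1}).
\]
Convexity gives $J_t^*-J_t\ge\chi_tv_t^0$, where $\chi_t$ is the seller's indicator. Since $\mu_{t+1}\ge0$,
\[
c_t^*-c_t+\mu_{t+1}\cdot(s_{t+1}^*-s_{t+1})\ \ge\ (1+\mu_{t+1}^0)\chi_tv_t^0+\sum_{j=1}^L\mu_{t+1}^{j-1}v_t^j-pv_t^L .
\]
Applying $\E_t$ to the right side gives $\nabla\tilde W_t(y_t)\cdot v_t$, where $\tilde W_t$ is defined as in \eqref{eq:dp} from $\hat V_{t,t+1}$ and the true law $F_t$. We have $\tilde W_t=\hat W_{t,t}+\phi$, with $\phi$ as in Lemma~\ref{lem:local} for the pair $F_t,\hat F_{t,t}$. We bound the two parts separately.

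The order $q_t$ minimizes $\hat W_{t,t}(s_t,\cdot)$ on $[0,\infty)$, so $\partial_L\hat W_{t,t}(y_t)(q_t^*-q_t)\ge0$. By Lemma~\ref{lem:basic}(a), $\nabla\hat W_{t,t}(y_t)\cdot v_t\ge\lambda_t\cdot(s_t^*-s_t)$. Next, apply Lemma~\ref{lem:local} to $y_t$ and $y_t+av_t$, and let $a\downarrow0$. The CDFs are continuous on $[0,\infty)$, so $|\nabla\phi(y_t)\cdot v_t|\le C\epsilon_t|v_t|$. Therefore
\[
\E\big[c_t^*-c_t+\mu_{t+1}\cdot(s_{t+1}^*-s_{t+1})-\lambda_t\cdot(s_t^*-s_t)\big]\ge-C\,\E[\epsilon_t|v_t|].
\]
Sum over $t$. As $s_1^*=s_1$ and $\mu_{T+1}=(p,\dots,p)$, we get
\[
\Reg\le C\sum_{t=1}^T\E[\epsilon_t|v_t|]+\sum_{t=2}^T\E\big[(\mu_t-\lambda_t)\cdot(s_t^*-s_t)\big].
\]
Here $\mu_t-\lambda_t=\nabla(\hat V_{t-1,t}-\hat V_{t,t})(s_t)$, so Lemma~\ref{lem:revision} gives $(\mu_t-\lambda_t)\cdot(s_t^*-s_t)\le C\eta_t|v_t|$. This proves \eqref{eq:roadmap}. By Cauchy--Schwarz, $\Reg\le C\,(\sum_t\E[\epsilon_t^2+\eta_t^2])^{1/2}\,\Reg^{1/2}$. The regret is finite, and the theorem follows.
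\end{proof}

What remains is an estimation problem, in which the stock levels may be treated as adversarial.

\begin{lemma}[Estimation under adaptive censoring]\label{lem:estimation}
Under Assumptions~\ref{as:regular} and~\ref{as:iid}, for any nonanticipating sequence $I_t\in[0,M]$, the estimates of SRO satisfy
\[
\sum_{t=1}^T\E\|\hat F_t-F\|_{I_t}^2\le C\log^2T,\qquad\sum_{t=2}^T\|\hat F_t-\hat F_{t-1}\|_M^2\le C\log T .
\]
For the empirical-CDF version, both sums are at most $C\log T$.
\end{lemma}
The proof is in Appendix~\ref{app:estimation}. For SRO we have $\eta_t\le\|\hat F_t-\hat F_{t-1}\|_M/(1-\gamma)$. Thus Theorem~\ref{thm:surrogate} and Lemma~\ref{lem:estimation} prove Theorem~\ref{thm:sro}.

\subsection{$O(d\log T)$ Regret of ONSO}
\begin{theorem}\label{thm:onso}
Under Assumptions~\ref{as:regular} and~\ref{as:features}, ONSO has
\[
\Reg\le CK^4(B^2+d\log T)+CT\gamma^{2H}.
\]
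The last term is at most $C$ when $H\ge\log T/(2(1-\gamma))$.
\end{theorem}
The benchmark knows $\theta^*$ and the whole feature sequence. Nothing is assumed about the eigenvalues of $\sum_tx_tx_t^\top$.

\begin{proof}
Let $e_t=g_t^\top(\theta_t-\theta^*)$. The two conditions on $F(\cdot|u)$ give $\epsilon_t\le K|e_t|$ and $\E_t[\xi_te_t]\ge e_t^2/K$. The projection is nonexpansive in $\|\cdot\|_{\Sigma_t}$, and $|\xi_t|\le1$. Hence
\[
\|\theta_{t+1}-\theta^*\|_{\Sigma_t}^2\le\|\theta_t-\theta^*\|_{\Sigma_{t-1}}^2+e_t^2/K-2\xi_te_t+g_t^\top\Sigma_t^{-1}g_t .
\]
Also $g_t^\top\Sigma_t^{-1}g_t/K=1-\det\Sigma_{t-1}/\det\Sigma_t\le\log(\det\Sigma_t/\det\Sigma_{t-1})$, so $\sum_tg_t^\top\Sigma_t^{-1}g_t\le Kd\log(1+T)$. Taking expectations and summing,
\[
\sum_t\E\,\epsilon_t^2\le K^2\sum_t\E\, e_t^2\le K^3\big(4B^2+Kd\log(1+T)\big).
\]
Between periods $t-1$ and $t$, the forecast of a period $r<t+H$ moves by at most $K\|\theta_t-\theta_{t-1}\|_2$. That of period $t+H$ moves by at most $1$, and later ones do not move. So $\eta_t\le CK\|\theta_t-\theta_{t-1}\|_2+\gamma^H$. Finally,
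\[
\|\theta_{t+1}-\theta_t\|_2^2\le\|\theta_{t+1}-\theta_t\|_{\Sigma_t}^2\le g_t^\top\Sigma_t^{-1}g_t ,
\]
which gives $\sum_t\eta_t^2\le CK^3d\log(1+T)+2T\gamma^{2H}$. Now apply Theorem~\ref{thm:surrogate}.
\end{proof}

\subsection{Lower Bound for Every Lead Time}
\begin{theorem}[Lower bound]\label{thm:lower}
For every $L\ge1$ and $p>0$ there are $c>0$ and $T_0$ such that the following holds for $T\ge T_0$. For every policy, even one that observes lost demand, there is $u\in[1/2,1]$ such that $\Reg\ge c\log T$ when demands are i.i.d.\ exponential with mean $u$.
\end{theorem}
\noindent\emph{Remark.} These instances satisfy all three assumptions, with $d=1$ and $x_t=1$. The bound therefore applies to the settings of both Theorem~\ref{thm:sro} and Theorem~\ref{thm:onso}.

The proof, in Appendix~\ref{app:lower}, turns each order into an estimate of $u$ and charges its squared error through Lemma~\ref{lem:growth}. It ends with the van Trees argument \citep{gill95}, which \citet{besbes13} used for the newsvendor.

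\section{Discussion}
\paragraph{Comparison with Pricing.}
\citet{xu21} prove that a single unknown noise parameter raises the regret of pricing to $\Omega(\sqrt T)$. In our problem the whole distribution may be unknown. The reason lies in the first-order conditions. The optimality of a price depends on the slope of the demand curve, which sales at that price do not reveal. The optimality of an ordering policy depends only on the CDF below the stock levels that it visits, which its sales do reveal.

\paragraph{Limitations.}
For censored nonparametric demand, a factor $\log T$ separates our upper and lower bounds. We have not optimized the polynomial in $L,p,\kappa$, and we prove no lower bound in $d$. Condition \eqref{eq:class} excludes discrete demand and densities that vanish at the origin. Finally, the results concern regret and not running time. Each period solves \eqref{eq:dp}, and doing so by discretization takes time exponential in $L$.

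\section{Conclusion}
A positive lead time does not prevent polylogarithmic regret in lost-sales inventory control. This holds against the optimal policy, under censoring, and without exploration. For regular demand, a greedy seller needs only to predict her own sales well and to revise her forecasts slowly.

\appendix
\section{Proofs}
By \eqref{eq:class}, every $G\in\cF$ satisfies, for $z,a\ge0$,
\begin{equation}\label{eq:facts}
1-G(z+a)\le e^{-a/\kappa}(1-G(z)),\qquad\int z\,dG(z)\le\kappa,\qquad1-G\Big(\frac1{2\kappa^2}\Big)\ge\frac1{2\kappa}.
\end{equation}
At the boundary of an orthant, derivatives are taken relative to the orthant.

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
We prove (a)--(c) by backward induction. Suppose that $V_{t+1}$ is convex and continuously differentiable, with $\partial_jV_{t+1}=\E\, m_{t+1+j}\ge0$. This holds for $t=T$.

The integrand in \eqref{eq:dp} is convex in $y$, because $V_{t+1}$ is convex and nondecreasing. It is continuously differentiable near $y$ unless $z=y^0>0$, which has probability zero. By dominated convergence $W_t$ is continuously differentiable, with
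\[
\partial_0W_t(y)=\E[\chi_t(1+\partial_0V_{t+1}(s_{t+1}))],\qquad
\partial_jW_t(y)=\E[\partial_{j-1}V_{t+1}(s_{t+1})]-p\ind(j=L)\quad(j\ge1).
\]
This is (b). For $t>T'$ it gives $\partial_LW_t=0$, so $\pi_t=0$.

For (c), let $n=\min\{T,\,t+L+\lceil p\rceil\}$. By Markov's inequality, $D_t+\dots+D_n\le M$ with probability at least $1-\frac1{2(1+p)}$. On this event $I_r\ge|y|-\sum_{i=t}^{r-1}D_i\ge D_r$ for $t+L\le r\le n$, so \eqref{eq:m} gives $m_{t+L}\ge1+p$. Hence $\E\, m_{t+L}\ge p+\frac12$. In particular $\pi_t(s)$ exists and is at most $(M-|s|)^+$.

The function $V_t$ is convex, as a partial minimum of a convex function. For any minimizer $q$ at $s$, convexity and first-order optimality give
\[
V_t(s)+\nabla_sW_t(s,q)\cdot(s'-s)\le V_t(s')\le W_t(s',q).
\]
So $V_t$ is differentiable at $s$ with gradient $\nabla_sW_t(s,q)$. This gradient is continuous, because $\pi_t$ is bounded and limits of minimizers are minimizers. This completes (a) and the induction.

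For (d), define along the optimal trajectory
\begin{equation}\label{eq:rho}
\rho_r:=\partial_LW_r(y_r)=\E_rm_{r+L}-p,\qquad\text{so that}\quad\rho_r\ge0,\quad\rho_rq_r=0,\quad\rho_r=0\ \ (r>T').
\end{equation}
Let $\sigma\le T$ be the first $r\ge t$ with $\rho_r=0$. Nothing is ordered before $\sigma$, and $\E\, m_{\sigma+L}=p$. Extend the demands beyond $T$ by independent draws from a law in $\cF$. Let $\nu$ be the first $r\ge t+L$ with $D_{t+L}+\dots+D_r>M$. The last bound in \eqref{eq:facts} gives $\E(\nu-t)\le L+2\kappa(2\kappa^2M+1)$.

We always have $m_i\le1+m_{i+1}$. If $\nu<\sigma$, some $r\in[t+L,\nu]$ has a stockout and hence $m_r=0$, so $m_{t+j}\le\nu-t$. If $\sigma\le\nu$, then $m_{t+j}\le\nu-t+L+m_{\sigma+L}$. The last bound thus holds in both cases, and its expectation is at most $A$. \qed

\subsection{An Exact Expansion of the Cost}\label{app:expansion}
Fix a model in $\cF^T$. Let $(y_t)_{t\ge r}$ be its optimal trajectory from $s$, where $|s|\le M$. Let $(y_t')_{t\ge r}$ be a nonanticipating trajectory from $s'$, with bounded orders, on the same demands. The prefix $\delta$ denotes a primed quantity minus the unprimed one. The variables $\chi_t,m_t,\rho_t$ belong to the optimal trajectory. By Lemma~\ref{lem:basic}(d), $\E_tm_t\le A$ and $\rho_t\le A$. Put
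\[
b_t:=\delta J_t-\chi_t\,\delta I_t=|I_t'-D_t|\;\ind\big(\min\{I_t,I_t'\}<D_t\le\max\{I_t,I_t'\}\big).
\]

\begin{lemma}[Expansion]\label{lem:expansion}
With $\cC'$ as in Lemma~\ref{lem:growth},
\[
\cC'-V_r(s)-\nabla V_r(s)\cdot\delta s=\E\sum_{t=r}^T\big[\rho_tq_t'+(1+m_{t+1})b_t\big].
\]
\end{lemma}
\begin{proof}
Let $\alpha_{r+j}=\delta s^j$ for $0\le j<L$, and $\alpha_{t+L}=\delta q_t$ for $r\le t\le T$. With $\delta J_{r-1}:=0$ we have $\delta I_t=\delta J_{t-1}+\alpha_t$. By \eqref{eq:m},
\[
(1+m_{t+1})\,\delta J_t=m_t(\delta J_{t-1}+\alpha_t)+(1+m_{t+1})b_t .
\]
Sum over $r\le t\le T$, and use $|s_{T+1}'|-|s_{T+1}|=\delta J_T+\sum_{t=T+1}^{T+L}\alpha_t$. The pathwise difference of the costs becomes
\[
\sum_{j=0}^{L-1}m_{r+j}\,\delta s^j+\sum_{t=r}^T(m_{t+L}-p)\,\delta q_t+\sum_{t=r}^T(1+m_{t+1})b_t .
\]
Take expectations, and apply Lemma~\ref{lem:basic}(a,b) and \eqref{eq:rho}.
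\end{proof}

\begin{lemma}[Smoothness]\label{lem:smooth}
If $|s|,|s'|\le M$, then $V_r(s')-V_r(s)-\nabla V_r(s)\cdot\delta s\le C|\delta s|^2$. Consequently $\nabla V_r$ is $C$-Lipschitz on $\{|s|\le M\}$.
\end{lemma}
\begin{proof}
The partial derivatives of $V_r$ lie in $[0,A]$ on this set, so the left side is at most $A|\delta s|$. We may therefore assume $\kappa(1+A)|\delta s|\le1$.

Let the primed trajectory copy the orders of the optimal one, and put $\mathcal B=\E\sum_tb_t$. Then $|\delta I_t|\le|\delta s|$, and the density bound gives $\E_tb_t\le\frac\kappa2(\delta I_t)^2\le\frac\kappa2|\delta s||\delta I_t|$. Unroll the inequality $|\delta I_{t+1}|\le\chi_t|\delta I_t|+b_t+|\alpha_{t+1}|$. Since $\chi_i+\chi_i\chi_{i+1}+\dots+\chi_i\cdots\chi_T\le m_i$, we obtain
\[
\E\sum_{t=r}^T|\delta I_t|\le\E\Big[\sum_{j=0}^{L-1}(1+m_{r+j})|\delta s^j|+\sum_{t=r}^T(1+m_{t+1})b_t\Big]\le(1+A)(|\delta s|+\mathcal B).
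\]
Hence $\mathcal B\le\frac\kappa2(1+A)|\delta s|(|\delta s|+\mathcal B)$, and so $\mathcal B\le\kappa(1+A)|\delta s|^2$. We have $V_r(s')\le\cC'$ and $\rho_tq_t'=0$. Lemma~\ref{lem:expansion} therefore bounds the left side by $(1+A)\mathcal B$.

It follows that $V_r$ is convex and $V_r-C\|\cdot\|_2^2$ is concave on a convex set with nonempty interior. The gradient of such a function is $2C$-Lipschitz in the Euclidean norm. Changing norms costs at most a factor $L$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:growth}}
Let $\mathcal E=\E\sum_{t=r}^T(\rho_tq_t'+b_t)$. By Lemma~\ref{lem:expansion}, it suffices to bound the left side by $C(|\delta s|^2+\mathcal E)$. If $r>T'$, that side has at most $L$ terms, each at most $|\delta s|^2$. So let $r\le T'$.

\emph{Step 1: one period.} Put $Z_t=(\delta S_t)^2+(1-\chi_t)(\delta I_t)^2$. We claim that
\begin{equation}\label{eq:Z}
\E_tZ_t\le4(\kappa+M)\,\E_tb_t .
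\end{equation}
Write $G,I,I'$ for $G_t,I_t,I_t'$. If $I'\le I$, the hazard bound gives
\[
\E_tb_t\ge\frac1\kappa\int_{I'}^I(z-I')(1-G(z))\,dz=\frac{\E_t(\delta S_t)^2}{2\kappa}\ge\frac{(1-G(I))(\delta I_t)^2}{2\kappa}.
\]
If $I'>I$, use \eqref{eq:facts} and the inequality $1-e^{-a/\kappa}\ge a/(\kappa+M)$, valid for $0\le a\le M$:
\[
\E_tb_t=\int_I^{I'}(G(z)-G(I))\,dz\ge\frac{(1-G(I))(\delta I_t)^2}{2(\kappa+M)}\ge\frac{\E_t(\delta S_t)^2}{2(\kappa+M)}.
\]
Since $\E_t(1-\chi_t)=1-G(I)$, this proves \eqref{eq:Z}. Hence $\sum_t\E Z_t\le C\mathcal E$.

\emph{Step 2: total stock.} Let $P_t=|y_t'|-|y_t|$. For $r\le t\le T'$,
\begin{equation}\label{eq:P}
P_t=\delta I_{t+L}+\sum_{i=t}^{t+L-1}\delta S_i,\qquad\text{so}\qquad(1-\chi_{t+L})P_t^2\le(L+1)\sum_{i=t}^{t+L}Z_i .
\end{equation}
Rewrite \eqref{eq:m} as $m_{t+L}=1+m_{t+L+1}-(1-\chi_{t+L})(1+m_{t+L+1})$ and apply $\E_t$. This gives
\[
1\le\rho_t-\E_t\rho_{t+1}+(1+A)\,\E_t(1-\chi_{t+L}).
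\]
Multiply by $P_t^2$, take expectations, and sum by parts, recalling that $\rho_{T'+1}=0$. With $P_{r-1}:=|s'|-|s|$,
\begin{equation}\label{eq:X}
X:=\sum_{t=r}^{T'}\E P_t^2\le AP_{r-1}^2+\sum_{t=r}^{T'}\E\big[\rho_t(P_t^2-P_{t-1}^2)\big]+C\mathcal E .
\end{equation}
Set $\delta S_{r-1}:=0$ and $Y_t=|s_t'|-|s_t|=P_{t-1}-\delta S_{t-1}$. Then $P_t=Y_t+\delta q_t$ and $|P_t|,|Y_t|\le M$. Because $\rho_tq_t=0$,
\[
\rho_t(P_t^2-Y_t^2)\le2M\rho_t|\delta q_t|=2M\rho_tq_t' .
\]
Because $0\le\rho_t\le A$,
\[
\rho_t(Y_t^2-P_{t-1}^2)\le2A|P_{t-1}||\delta S_{t-1}|+A(\delta S_{t-1})^2\le\tfrac12P_{t-1}^2+(2A^2+A)(\delta S_{t-1})^2 .
\]
Substituting into \eqref{eq:X} gives $X\le X/2+C(|\delta s|^2+\mathcal E)$. Thus $X\le C(|\delta s|^2+\mathcal E)$.

\emph{Step 3: coordinates.} We have $\delta q_t=P_t-P_{t-1}+\delta S_{t-1}$ for $t\le T'$, and $\delta q_t=0$ afterwards. Each of $\delta y_t^1,\dots,\delta y_t^L$ is a coordinate of $\delta s$ or some $\delta q_i$, and each of these appears in at most $L$ periods. Finally, $|\delta I_t|\le|\delta s|$ for $t<r+L$, and \eqref{eq:P} expresses the later $\delta I_t$ through $P$ and $\delta S$. Steps 1 and 2 bound the sums of squares of all these terms. \qed

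\subsection{Proofs of Lemmas~\ref{lem:local} and~\ref{lem:revision}}\label{app:revision}
\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $h(y,a)=1+\partial_0V_{t+1}(\Gamma(y,a))$. The integrand defining $\phi$ equals its value at $z=y^0$ plus $\int_0^{y^0}h(y,a)\ind(z\le a)\,da$. By Fubini's theorem,
\[
\phi(y)=\int_0^{y^0}h(y,a)\,(G-\bar G)(a)\,da .
\]
Here $0\le h\le1+A$. The map $\Gamma(\cdot,a)$ is $1$-Lipschitz, so Lemma~\ref{lem:smooth} shows that $h(\cdot,a)$ is $C$-Lipschitz. (For $t=T$, $h$ is constant.) Both claims follow, since $y^0,\bar y^0\le M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:revision}]
\emph{Step 1: optimal trajectories merge.} Fix a model. Let $(y_t)$ and $(y_t')$ be its optimal trajectories from $s$ and $s'$ at time $r$, on the same demands, with $|s|,|s'|\le M$. Apply Lemmas~\ref{lem:growth} and~\ref{lem:smooth} conditionally at time $t$, where $\cC'=V_t(s_t')$. For some $C_0\in[2,C]$ that does not depend on the model,
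\[
\Upsilon_t:=\sum_{i=t}^T\E|\delta y_i|^2\le C_0\,\E|\delta s_t|^2\le C_0(\Upsilon_t-\Upsilon_{t+1}).
\]
Let $\gamma=\sqrt{1-1/C_0}$, so that $1/(1-\gamma)\le2C_0$. Then $\Upsilon_{t+1}\le\gamma^2\Upsilon_t$, and
\begin{equation}\label{eq:merge}
\E|\delta y_t|\le\sqrt{\Upsilon_t}\le\sqrt{C_0}\,\gamma^{t-r}|s'-s| .
\end{equation}

\emph{Step 2: interpolation.} For $a\in[0,1]$, the model $(aG_t+(1-a)\bar G_t)_t$ lies in $\cF^T$. Mark its values, greedy orders and expectations with a superscript $a$. Let $\phi_t^a$ be the function of Lemma~\ref{lem:local} for $V_{t+1}^a$ and the pair $G_t,\bar G_t$. Run $\pi^a$ from $s$ under the model $a'$. Telescoping $V^a_t(s_t)$ along this trajectory gives
\[
V_r^{a'}(s)-V_r^a(s)\le\sum_{t=r}^T\E^{a'}\big[J_t-pq_t+V_{t+1}^a(s_{t+1})-V_t^a(s_t)\big]=(a'-a)\sum_{t=r}^T\E^{a'}\phi_t^a(y_t).
\]
The last sum is a polynomial in $a'$, and its absolute value is at most $CT$. Exchanging $a$ and $a'$ shows that $a\mapsto V_r^a(s)$ is Lipschitz. At an interior point of differentiability, let $a'\to a$ from both sides. This gives $\partial_aV_r^a(s)=\sum_t\E^a\phi_t^a(y_t)$.

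The same holds for $s'$. By Lemma~\ref{lem:local} and \eqref{eq:merge}, for almost every $a$,
\[
\big|\partial_a\big(V_r^a(s')-V_r^a(s)\big)\big|\le\sum_{t=r}^T\E^a|\phi_t^a(y_t')-\phi_t^a(y_t)|\le C|s'-s|\sum_{t=r}^T\gamma^{t-r}\|G_t-\bar G_t\|_M .
\]
Integrate over $a\in[0,1]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:estimation}}\label{app:estimation}
\emph{Step 1: the raw estimate.} We show that with probability at least $1-1/T$,
\begin{equation}\label{eq:good}
|\check F_t(z)-F(z)|\le R_t(z)\quad\text{for all $t\le T$ and all grid points }z .
\end{equation}
This is trivial at $z=0$. Fix a grid point $z>0$ and a deterministic nonincreasing sequence $n_1,\dots,n_k$ of powers of two in $[1,T]$, with $n_k\ell_k\ge\Lambda$. Define
\[
Y_r=\sum_{j=1}^k\frac{\ind(I_r\ge a_j,\ N_r(a_j)<n_j)}{n_j}\,\ind(D_r\in Q_j),\qquad X=\sum_{r=1}^T(Y_r-\E_rY_r),\qquad v=\sum_{j=1}^k\frac{\ell_j}{n_j}.
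\]
The $Q_j$ are disjoint. Hence $0\le Y_r\le1/n_k$ and $\sum_r\E_rY_r^2\le\kappa v$. By the martingale Bernstein inequality \citep{freedman75}, with probability at least $1-2e^{-\Lambda}$,
\[
|X|\le\sqrt{2\kappa v\Lambda}+\frac{2\Lambda}{3n_k}\le3\kappa\sqrt{\Lambda v}.
\]
The last step uses $\Lambda\le n_k\ell_k$.

Every such sequence has length at most $k_0=\lfloor\log_2(TM)\rfloor$, and its entries range over $k_1=\lfloor\log_2T\rfloor+1$ values. So there are at most $\binom{k_0+k_1}{k_1}\le2MT^2$ sequences. Since $M\ge6$, a union bound over sequences and grid points has failure probability at most $4MT^3e^{-\Lambda}\le1/T$.

Outside the failure event, consider the sequence that the algorithm uses for $(t,z)$. When $I_r\ge a_j$, the events $S_r\in Q_j$ and $D_r\in Q_j$ coincide. Therefore $\check F_t(z)-F(a_k)=X$, where $X=v=0$ if $k=0$. On $Q_{j+1}$ we have $N_t(a)\le N_t(a_j)$, so
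\[
\sum_{j\ge1}\frac{\ell_j}{1+N_t(a_j)}\le2\Psi_t(z).
\]
If $n_j\ge1$, then $1+N_t(a_j)\le2n_j$. Thus $v\le4\Psi_t(z)$ and $|X|\le6\kappa\sqrt{\Lambda\Psi_t(z)}$.

Next, $(1+N_t(a_{k+1}))\ell_{k+1}\le2\Lambda$. This follows from the choice of $k$ if $n_{k+1}\ge1$, and from $\ell_{k+1}\le M\le\Lambda$ otherwise. Hence $\ell_{k+1}^2\le4\Lambda\Psi_t(z)$, and
\[
0\le F(z)-F(a_k)\le2\kappa\ell_{k+1}\le4\kappa\sqrt{\Lambda\Psi_t(z)} .
\]
Adding the two errors proves \eqref{eq:good}.

\emph{Step 2: slow revision preserves accuracy.} On the event \eqref{eq:good}, we show by induction that $|\tilde F_t-F|\le R_t$ at every grid point. This holds for $t=1$, as $\tilde F_1=\check F_1=0$. If $\tilde F_{t+1}$ reaches $\check F_{t+1}$, there is nothing to prove. If it moves up by the full allowance without reaching it, then
\[
F-R_{t+1}\le\tilde F_t+(R_t-R_{t+1})=\tilde F_{t+1}\le\check F_{t+1}\le F+R_{t+1}.
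\]
A downward move is symmetric.

\emph{Step 3: clipping.} The maps $\psi_\pm(\cdot,\tau)$ are $1$-Lipschitz, and the median is $1$-Lipschitz in the maximum norm. By induction on $i$, Clip does not increase the maximum distance between two inputs on $\{z_0,\dots,z_i\}$. It also fixes the grid values of $F$. Between grid points, the difference of two members of $\cF$ changes by at most $\kappa\tau$. Therefore, with maxima taken over grid points,
\begin{equation}\label{eq:clip}
\|\hat F_t-F\|_{I_t}\le\max_{z\le I_t}|\tilde F_t(z)-F(z)|+\kappa\tau,\qquad
\|\hat F_{t+1}-\hat F_t\|_M\le\max_z|\tilde F_{t+1}(z)-\tilde F_t(z)|+\kappa\tau .
\end{equation}
Note that $T(\kappa\tau)^2\le C$.

\emph{Step 4: summation.} Each period with $I_t\ge a$ raises $N_t(a)$ by one. Hence
\[
\sum_{t=1}^T\Psi_t(I_t)=\int_0^M\sum_{t=1}^T\frac{\ind(I_t\ge a)}{1+N_t(a)}\,da\le M(1+\log T).
\]
The radius $R_t(z)$ is nondecreasing in $z$. So on the event \eqref{eq:good}, Step 2 and \eqref{eq:clip} give $\sum_t\|\hat F_t-F\|_{I_t}^2\le C\Lambda\log T\le C\log^2T$. The failure event adds at most $1$ to the expectation.

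On every path and at every grid point,
\[
|\tilde F_{t+1}(z)-\tilde F_t(z)|^2\le(R_t(z)-R_{t+1}(z))^2\le R_t(z)^2-R_{t+1}(z)^2\le R_t(M)^2-R_{t+1}(M)^2 .
\]
The right sides sum to at most $100\kappa^2\Lambda M\le C\log T$. With \eqref{eq:clip}, this proves the second bound.

For the empirical CDF and $t\ge2$, the inequality $\Pr(\|\tilde F_t-F\|_\infty>a)\le2e^{-2(t-1)a^2}$ of \citet{massart90} gives $\E\|\tilde F_t-F\|_\infty^2\le1/(t-1)$. Also $\|\tilde F_{t+1}-\tilde F_t\|_\infty\le1/t$. Both bounds follow from \eqref{eq:clip}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Take $\kappa=2$. In this proof $c$ denotes positive constants that depend only on $L$ and $p$. A superscript $u$ refers to the model of i.i.d.\ exponential demands with mean $u$. Draw $u$ from the density $\varpi(u)=4\sin^2(2\pi u)$ on $[1/2,1]$, which vanishes at both ends and has finite Fisher information. Expectations now include $u$.

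Let $\mathcal R$ be the average regret. It suffices to show $\mathcal R\ge c\log T$, so we may assume $\mathcal R\le\log T$. We may also assume that nothing is ordered after $T'$. Telescoping gives
\[
\mathcal R=\sum_{t=1}^T\E\,\Delta_t,\qquad\Delta_t:=W_t^u(y_t)-V_t^u(s_t)\ge0 .
\]

\emph{Step 1: a wrong order is costly.} For $t\le T'$, let $\bar q_t=\min\{q_t,(M-|s_t|)^+\}$. We claim that
\begin{equation}\label{eq:adv}
\Delta_t\ge c\,(\bar q_t-\pi_t^u(s_t))^2+\tfrac12(q_t-\bar q_t).
\end{equation}
Lemma~\ref{lem:basic}(c) gives $W_t^u(s_t,q_t)-W_t^u(s_t,\bar q_t)\ge\frac12(q_t-\bar q_t)$. If $|s_t|\le M$, the first term comes from Lemma~\ref{lem:growth}, applied to the trajectory that orders $\bar q_t$ and then follows $\pi^u$. If $|s_t|>M$, then $\bar q_t=\pi_t^u(s_t)=0$.

\emph{Step 2: an order is an estimate.} In the finite-horizon lost-sales model with i.i.d.\ demand, the optimal order is nonincreasing in the stock on hand and in each outstanding order \citep{morton69,zipkin08}. (For $t\le T'$ that order is unique here, by \eqref{eq:adv}.) Rescaling gives $\pi_t^u(s)=u\,\pi_t^1(s/u)$. So $\pi_t^u(s)/u$ is nondecreasing in $u$, and hence so is $\pi_t^u(s)$.

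Let $\hat u_t$ be the supremum of those $u'\in[1/2,1]$ with $\pi_t^{u'}(s_t)\le\bar q_t$, or $1/2$ if there are none. It depends only on the seller's information. If $\hat u_t<u'<u$, then $\pi_t^u(s_t)\ge(u/u')\bar q_t$. If $u<u'<\hat u_t$, then $\pi_t^u(s_t)\le(u/u')\bar q_t$. Letting $u'\to\hat u_t$ and using $u'\le1$, we get
\[
|\pi_t^u(s_t)-\bar q_t|\ge\bar q_t\,|u-\hat u_t| .
\]
Let $\Xi_t=\partial_u\log[\varpi(u)\prod_{r<t}u^{-1}e^{-D_r/u}]$, so that $\E\,\Xi_t^2\le Ct$. Put $\beta_t=\E\,\bar q_t$. Integration by parts in $u$ gives $\E[\bar q_t(\hat u_t-u)\Xi_t]=\beta_t$. By Cauchy--Schwarz, $\E[\bar q_t^2(u-\hat u_t)^2]\ge c\beta_t^2/t$. With \eqref{eq:adv},
\begin{equation}\label{eq:trees}
\mathcal R\ge c\sum_{t\le T'}\frac{\beta_t^2}{t},\qquad\sum_{t\le T'}\E(q_t-\bar q_t)\le2\mathcal R .
\end{equation}

\emph{Step 3: the seller must order.} Let $t\le T'$. A system that is empty in period $t+1$ has $I_{t+L}=0$, and so $m_{t+L}=0$ almost surely. Thus $\partial_{L-1}V_{t+1}^u(0)=0$. By Lemma~\ref{lem:smooth}, for $0\le q\le M$,
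\[
V_t^u(0)\le-pq+V_{t+1}^u(0,\dots,0,q)\le V_{t+1}^u(0)-pq+Cq^2 .
\]
A small fixed $q$ gives $V_{t+1}^u(0)-V_t^u(0)\ge c$. Since $V_{n+1}^u$ is nondecreasing, for $n\le T'$,
\[
\mathcal R\ge\sum_{t\le n}\E\,\Delta_t=\E\Big[\sum_{t\le n}(J_t-pq_t)+V_{n+1}^u(s_{n+1})-V_1^u(0)\Big]\ge cn-p\sum_{t\le n}\E\, q_t .
\]
By \eqref{eq:trees}, $p\sum_{t\le n}\beta_t\ge cn-(1+2p)\log T$. For large $T$ this yields $\sum_{t\le n}\beta_t\ge cn$ whenever $\sqrt T\le n\le T'$. Therefore
\[
\sum_{t\le T'}\frac{\beta_t}t\ge\sum_{n\le T'}\frac1{n(n+1)}\sum_{t\le n}\beta_t\ge c\log T .
\]
By Cauchy--Schwarz, $\sum_{t\le T'}\beta_t^2/t\ge(c\log T)^2/(1+\log T)$. Now \eqref{eq:trees} gives $\mathcal R\ge c\log T$, and some $u$ has regret at least $\mathcal R$. \qed

\end{document}
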